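\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\medskip\noindent\textit{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Consistency in Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node embedding is injectively consistent if adding nodes or shrinking dissimilarities never moves two embedded nodes apart.
Roddenberry, Zhu, and Segarra proposed this axiom as a way around their impossibility theorem.
We ask how well an embedding that obeys it can preserve distances, and show that the answer is polynomial in the number $n$ of nodes, with an arbitrarily small exponent.
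For every $\gamma>0$ there is a finite $p$ and an explicit embedding into $L_p$ that satisfies all three of their relaxed axioms exactly and has distortion $O(n^\gamma)$.
Conversely, injective consistency forces distortion $n^{\Omega(1)}$ in every host space that does not contain all finite metrics almost isometrically.
In Euclidean space the optimal exponent lies between $1/4$ and $2/3$.
If embedded distances may grow by a factor $K\leq\log n$, the optimal Euclidean distortion is $\Theta(K)\,n^{\Theta(1/K)}$.
\end{abstract}

\section{Introduction}

A node embedding replaces a network by points in a space with useful geometry, such as Euclidean space, hyperbolic space, or $L_p$.
Two demands on such a representation are natural.
It should be \emph{faithful}, so that distances in the network can be recovered approximately.
It should also be \emph{consistent}, so that making the network more tightly connected does not push any pair of nodes apart.

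These demands have been studied separately.
Bourgain's theorem~\cite{Bou85} embeds every $n$-point metric in Euclidean space with distortion $O(\log n)$, but does not relate the embeddings of different inputs.
Roddenberry, Zhu, and Segarra~\cite{RZS21} formulated consistency as one of three axioms and proved that the three are contradictory.
They then restored compatibility by imposing consistency only along injective maps.
The method witnessing this has infinite distortion, which leaves open whether their axioms allow an embedding that is faithful and lands in a tractable space.

We determine the order of growth of the distortion that the axioms impose.
It is always at least a power of $n$, unless the host space is so large that it has no finite metric structure to exploit.
On the other hand, this power can be made as small as desired by an explicit embedding into $L_p$.
Afterwards, we allow consistency to fail by a bounded factor, and find the resulting Euclidean tradeoff up to absolute constants in the exponent.

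\section{Preliminaries}

We use the framework of~\cite{RZS21}.
A \emph{network} $N=(\cV,d,F)$ consists of a finite set $\cV$, a symmetric function $d:\cV\times\cV\to[0,\infty)$ that vanishes exactly on the diagonal, and a map $F$ from $\cV$ to a fixed space of features, which carries its own dissimilarity $\rho$.
The network is \emph{metric} if $d$ satisfies the triangle inequality.
A map $\Psi:\cV_1\to\cV_2$ between networks is \emph{CoDNI} (contractive and dissimilarity non-increasing) if, for all $x,y\in\cV_1$,
\[
 d_2(\Psi x,\Psi y)\leq d_1(x,y),\qquad \rho(F_2(\Psi x),F_2(\Psi y))\leq\rho(F_1(x),F_1(y)).
\]
Our constructions ignore features and our lower bounds use constant features, so we usually omit $F$.

A \emph{node embedding function} $\xi$ assigns to each network an embedded dissimilarity $\phi$ on the same node set.
A \emph{host} $\cH$ is a family of metric spaces.
We say that $\xi$ \emph{takes values in} $\cH$ if each $\phi$ is induced by a map from $\cV$ to a member of $\cH$.
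Euclidean space means $\ell_2$, with no bound on the dimension.

The distortion of a single map between metric spaces is the largest ratio of image distance to original distance, divided by the smallest.
For a finite metric space $Y$, let $c_{\cH}(Y)$ be the infimal distortion of a map from $Y$ to a member of $\cH$.
The host is \emph{universal} if $c_{\cH}(Y)=1$ for all finite $Y$.
The space $\ell_\infty$ is universal.
Trees, hyperbolic spaces, and $L_p$ for $1\leq p<\infty$ are not.

Consistency compares distances across networks, so distortion must be measured in a unit common to all networks.

\begin{defn}
The \emph{distortion} of $\xi$ on $n\geq2$ nodes is
\[
 \dist_\xi(n)=\frac{\sup\,\phi(x,y)/d(x,y)}{\inf\,\phi(x,y)/d(x,y)},
\]
where both extrema range over distinct nodes of metric networks with at most $n$ nodes.
It is infinite if the supremum is infinite or the infimum is zero.
\end{defn}

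All logarithms are natural unless a base is shown.

\section{Main Result}

The following are the three compatible axioms of~\cite[Section~7.2]{RZS21}.

\begin{property}[Self-containedness]
On a network with two nodes $x,y$, the value $\phi(x,y)$ is a function of $F(x)$, $F(y)$, and $d(x,y)$.
\end{property}

\begin{property}[Injective consistency]
For each injective CoDNI map $\Psi:\cV_1\to\cV_2$ and all $x,y\in\cV_1$, we have $\phi_2(\Psi x,\Psi y)\leq\phi_1(x,y)$.
\end{property}

\begin{property}[Graph-awareness]
For each network with at least three nodes and each pair $x\neq y$, there is a dissimilarity $d'\geq d$ with $d'(x,y)=d(x,y)$ whose embedding satisfies $\phi'(x,y)\neq\phi(x,y)$.
\end{property}

Call $\xi$ \emph{admissible} if it has all three properties.
Our main theorem says that admissible embeddings into classical normed spaces can be nearly faithful.

\begin{theorem}\label{thm:possible}
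There is an absolute constant $p_0$ with the following property.
For every $p\geq p_0$ there is an admissible node embedding function with values in $L_p$ such that, on every metric network with $n$ nodes,
\[
 \tfrac12\,n^{-33\log\log p/\log p}\,d(x,y)\leq\phi(x,y)\leq d(x,y).
\]
In particular, for every $\gamma>0$ some admissible embedding into some $L_p$, $p<\infty$, has distortion at most $2n^\gamma$ for all $n$.
\end{theorem}

No choice of host or algorithm improves $n^\gamma$ to $n^{o(1)}$, apart from the universal hosts.

\begin{theorem}\label{thm:price}
For every host $\cH$ that is not universal there is an $a>0$ such that each injectively consistent $\xi$ with values in $\cH$ satisfies $\dist_\xi(n)\geq a\,n^a$ for all $n\geq2$.
For $L_p$ with $2\leq p<\infty$, we have $\dist_\xi(n)\geq(n/8)^{1/(2p)}$.
For the family of all $\mathrm{CAT}(0)$ spaces, which includes Euclidean spaces, hyperbolic spaces, trees, and their $\ell_2$ products, we have $\dist_\xi(n)\geq(n/8)^{1/4}$.
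\end{theorem}

The proofs are in Sections~\ref{sec:possible} and~\ref{sec:price}.

\begin{remark}
In categorical terms, Theorem~\ref{thm:possible} gives a functor from networks and injective CoDNI maps to finite subsets of $L_p$ and non-expansive maps.
The functor does not depend on a bound on $n$.
Each output can be realized isometrically in $\ell_p^{\binom n2}$~\cite{Bal90}.
\end{remark}

\section{Examples}

\subsection{Linkage Methods}

Single linkage takes $\phi(x,y)$ to be the minimum, over paths from $x$ to $y$, of the largest dissimilarity along the path.
It is injectively consistent, and it is Euclidean because $\phi$ is an ultrametric.
It is not graph-aware, and its distortion is $n-1$, attained by equally spaced points on a line.
The triangle-linkage procedure of~\cite{RZS21} is admissible.
Its distortion is infinite, since a close pair with no third node nearby receives an arbitrarily large embedded dissimilarity.

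\subsection{A Euclidean Embedding from Effective Resistance}

Give each pair of nodes the conductance $d(x,y)^{-3}$, and let $R$ be the effective resistance of the resulting electrical network:
\begin{equation}\label{eq:resistance}
 \frac1{R(x,y)}=\min\Big\{\sum_{\{c,z\}\subseteq\cV}\frac{(f(c)-f(z))^2}{d(c,z)^3}:\ f(x)=0,\ f(y)=1\Big\}.
\end{equation}
Monotonicity of $R$ is Rayleigh's principle~\cite{DS84}.
The cubic exponent makes it possible to bound the distortion as well.

\begin{prop}\label{prop:resistance}
The embedding $\phi=R^{1/3}$ is admissible and Euclidean.
Its distortion is at most $\big(16n^2(1+\log n)\big)^{1/3}$.
\end{prop}

\begin{proof}
The metric $R^{1/2}$ is Euclidean, being induced by the positive semidefinite pseudoinverse of the Laplacian.
By Schoenberg's theorem~\cite{Sch38}, so is its power $R^{1/3}$.

\parheading{Admissibility.}
On two nodes $\phi=d$.
Pulling back a function along an injective CoDNI map does not increase the energy in~\eqref{eq:resistance}, which gives injective consistency.
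If there is a third node, then $\phi(x,y)<d(x,y)$.
As all other dissimilarities tend to infinity, $\phi(x,y)$ tends to $d(x,y)$.
This gives graph-awareness.

\parheading{Distortion.}
Let $d$ be a metric and $s=d(x,y)$.
Order the nodes as $1,\ldots,n$ so that the numbers $t_i=\min\{d(x,i),s\}/s$ are nondecreasing.
Then $t_1=0$, $t_n=1$, and $|t_i-t_j|\leq d(i,j)/s$.
Call an index interval $[i,j]$, $i<j$, \emph{crowded} if $t_j-t_i<(j-i)/(4n)$.
Call a gap $[i,i+1]$ \emph{free} if it lies in no crowded interval, and give it length $t_{i+1}-t_i$.
A minimal family of crowded intervals covering the other gaps covers each gap at most twice.
Those gaps therefore have total length at most $1/2$.

Let $f(j)$ be the total length of the free gaps before $j$.
Then $f(x)=0$ and $f(y)\geq1/2$.
If $i<j$ and $f(i)\neq f(j)$, then $[i,j]$ is not crowded, so
\[
 \frac{(f(j)-f(i))^2}{d(i,j)^3}\leq\frac1{s^3(t_j-t_i)}\leq\frac{4n}{s^3(j-i)}.
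\]
Summing and rescaling $f$ gives $1/R(x,y)\leq16n^2(1+\log n)/s^3$.
Also $R(x,y)\leq s^3$.
\end{proof}

Together with Theorem~\ref{thm:price}, this places the optimal Euclidean exponent in $[1/4,2/3]$.

\section{Bourgain's Embedding Theorem}

Bourgain's coordinates are the distances $d(x,S)$ to random sets $S$.
A new node near $x$ can decrease $d(x,S)$ and leave $d(y,S)$ unchanged, thereby separating $x$ from $y$.
Theorem~\ref{thm:price} shows that no modification can remove this effect and retain logarithmic distortion.
Without consistency, the worst-case distortion in $L_p$ has order $\log n$ for every fixed $p$~\cite{LLR95,Mat97}.

Our construction accepts that individual coordinates move the wrong way, and compensates for them.
Each node receives an amplitude that decreases as other nodes approach it.
The difficulty is that this must outweigh every adverse change for \emph{all} pairs at once, including pairs whose coordinates nearly cancel.
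We shape the coordinates so that, for each pair, almost all of the $L_p$ distance comes from scales at which the two nodes have essentially disjoint supports.
At those scales an increase in amplitude increases the distance.

\section{Proof of Theorem~\ref{thm:possible}}\label{sec:possible}

\subsection{The Construction}

Put $L=\log p$ and
\begin{gather*}
 \eps=\frac{16\log L}{L},\qquad\theta=1-\eps,\qquad m=L^4,\qquad \eta=L^{-2},\qquad Q=p^{L/2}=e^{L^2/2},\\
 h=\frac mp,\qquad\tau=\frac1{mp},\qquad\delta=1-2^{-h}.
\end{gather*}
Note that $p^\eps=m^4$, $h/\tau=m^2$, and $h/2\leq\delta\leq h$.
Every inequality in this section is asserted for $p$ larger than an absolute constant.
We use repeatedly that each of $L$, $p$, $Q$, $e^{m}$ eventually exceeds any fixed power of its predecessor.

Define a continuous nonincreasing profile $b:[0,\infty)\to[0,1]$ as follows.
On $[0,\tau]$ let $b(t)=(1+t/\tau)^{-h}$, so that $b(\tau)=1-\delta$.
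Let $b(1-\tau)=\delta$, let $b=0$ on $[1,\infty)$, and interpolate linearly on $[\tau,1-\tau]$ and $[1-\tau,1]$.
Each of the two steep end pieces drops by $\delta$, and on them $|b'|\leq m^2$.
On the middle piece, $|b'|=(1-2\delta)/(1-2\tau)\leq1-1.9\delta$.

Let $D$ be a metric on a set $\cV$ of $n$ nodes.
The \emph{row} of a node $x$ is the vector $u=(D(x,c))_{c\in\cV}$.
For a row $u$ and a scale $r>0$, define two smoothed counts of nearby nodes and a combination of them:
\[
 M=\sum_c\Big(1+\frac{u_c}{p^2r}\Big)^{-L},\qquad
 Z=\sum_c\Big(1+\frac{u_c}{\tau r}\Big)^{-m},\qquad
 U=Z+\frac MQ .
\]
The amplitude $A$ and the coordinates $f_c$ are given by
\begin{equation}\label{eq:amplitude}
 W=r^{\theta p}M^{-\eps p},\qquad A^p=\frac WU\Big(\frac MU\Big)^{\eta},\qquad f_c=A\,b(u_c/r).
\end{equation}
We display the arguments $u$ and $r$ only when needed.
Since a row has a zero entry, $1\leq Z\leq M\leq n$.
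Hence
\begin{equation}\label{eq:basic}
 M/Q\leq U\leq2M,\qquad W/2\leq A^pU\leq2W,\qquad A^p\leq2r^{\theta p}.
\end{equation}
At most $2M$ nodes $c$ satisfy $u_c<r$.
If $u_c<\tau r$, then $b(u_c/r)^p$ is exactly the term of $c$ in $Z$.
Otherwise $b(u_c/r)^p\leq2^{-m}$.
Therefore
\begin{equation}\label{eq:norm}
 \sum_cf_c^p\leq A^p(Z+2^{1-m}M)\leq A^pU\leq2W.
\end{equation}

For distinct nodes $x,y$ with rows $u,v$, write
\[
 s=D(x,y),\qquad\sigma=s/r,\qquad\Delta_c=f_c(u)-f_c(v),
\]
and define
\begin{equation}\label{eq:energy}
 P_r=\sum_c|\Delta_c|^p,\qquad P_D(x,y)=\int_0^\infty P_r\,\frac{dr}r .
\end{equation}
The triangle inequality gives $|u_c-v_c|\leq s\leq u_c+v_c$.
Each $f_c$ is $r^\theta$ times a bounded Lipschitz function of $u/r$, with bounds depending only on $p$.
Consequently
\begin{equation}\label{eq:dominate}
 |\Delta_c|\leq C_p\,r^\theta\min\{1,s/r\},
\end{equation}
and the integral converges.
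After subtracting the coordinates of one fixed node, we obtain points of $L_p(\cV\times(0,\infty))$ with pairwise distances $P_D^{1/p}$.
The main step is to prove that $P_D$ is increasing in $D$.

\subsection{Comparing Two Rows}

\begin{lemma}\label{lem:compare}
\textup{(a)} If $\sigma\leq2$, then $W(v)\leq2W(u)$ and $A(v)^p\leq Q^6A(u)^p$.

\textup{(b)} If $\sigma\leq1-2\tau$, then $|\Delta_c|\leq(1-\delta/2)\,\sigma^{1-3\eps/4}A(u)$ for every $c$.
\end{lemma}

\begin{proof}
Let $\sigma\leq2$.
Comparing term by term, the values of $\log M$ at $u$ and $v$ differ by at most $L\sigma/p^2$.
This proves the bound on $W$.
Likewise, the values of $\log U$ differ by at most $m\sigma/\tau=m^2p\sigma$.
By~\eqref{eq:basic}, they also differ by at most $\log(2Q)+L\sigma/p^2\leq L^2$.
Since
\begin{equation}\label{eq:logA}
 \log A^p=\theta p\log r-(\eps p-\eta)\log M-(1+\eta)\log U,
\end{equation}
we obtain $|\log(A(v)/A(u))|\leq3\min\{m^2\sigma,L^2/p\}$.
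This proves (a), and also gives
\[
 |A(v)/A(u)-1|\leq\min\{4m^2\sigma,\ 0.1\delta\}.
\]

Now let $\sigma\leq1-2\tau$.
An interval of length $\sigma$ meets the interior of at most one steep piece of $b$.
Hence $|b(u_c/r)-b(v_c/r)|\leq(1-1.9\delta)\sigma+\min\{m^2\sigma,\delta\}$, and so
\[
 |\Delta_c|/A(u)\leq(1-1.9\delta)\sigma+\min\{5m^2\sigma,\ 1.1\delta\}.
\]
Divide the right side by $\sigma^{1-3\eps/4}$, and note that $\tau^{3\eps/4}\leq m^{-3}$.
For $\sigma\leq\tau$ the quotient is at most $6/m$.
For $\tau\leq\sigma\leq1$ it is at most $((1-1.9\delta)\sigma+1.1\delta)/\sigma^{1-3\eps/4}$.
This function is convex in $\log\sigma$, is at most $3/m$ at $\sigma=\tau$, and equals $1-0.8\delta$ at $\sigma=1$.
\end{proof}

\subsection{Sensitivity to One Distance}

Fix a node $z\neq x$.
Regard the entries of $u$ and $v$ as independent variables, and let a dot denote $\partial/\partial u_z$.
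Unless indicated otherwise, quantities are evaluated at $u$.
We ignore the finitely many $r$ at which $u_z/r$ is a corner of $b$.
Put
\[
 \alpha=-\dot M/M,\qquad\beta=-\dot U/U,\qquad
 \lambda=\frac{\partial\log A^p}{\partial u_z}=(\eps p-\eta)\alpha+(1+\eta)\beta,
\]
where the last equality is~\eqref{eq:logA}.
These three quantities are positive.
We measure all gains and losses against
\[
 H(r)=W(\lambda-\beta)=W\big((\eps p-\eta)\alpha+\eta\beta\big).
\]
Directly from this formula,
\begin{equation}\label{eq:H}
 W\alpha\leq H,\qquad W\beta\leq H/\eta,\qquad W\lambda\leq2H/\eta.
\end{equation}

The \emph{core} at scale $r$ is the set of nodes $c$ with $u_c<\tau r$.
Let $Z_0$ be the part of the sum $Z$ coming from the core.
Call $r$ \emph{good} if $Z_0\geq(1-\eta/16)U$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:sensitivity}
\textup{(a)} $A^p\big(2M\lambda+p|b'(u_z/r)|/r\big)\leq Q^2H(r)$.

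\textup{(b)} If $r'\leq r$, then $H(r)\leq Q^2(r/r')^{\theta p+L}\big(M(r')/M(r)\big)^{\eps p}H(r')$.

\textup{(c)} If $|\log(r/r')|\leq1/(pL)$, then $H(r)\leq2H(r')$.

\textup{(d)} If $r$ is bad, then $H(r)\leq H(r/p^5)/p$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:dots}
 |\dot M|=\frac L{p^2r}\Big(1+\frac{u_z}{p^2r}\Big)^{-L-1},\qquad
 |\dot Z|=\frac m{\tau r}\Big(1+\frac{u_z}{\tau r}\Big)^{-m-1}\leq p^4|\dot M|.
\end{equation}

(a) If $b'(u_z/r)\neq0$, then $u_z<r$ and $M\alpha=|\dot M|\geq1/(p^2r)$.
Thus $|b'(u_z/r)|/r\leq m^2p^2M\alpha$.
By~\eqref{eq:basic}, $A^pM\leq2QW$.
By~\eqref{eq:H}, the left side of (a) is at most $2Q(4/\eta+m^2p^3)H\leq Q^2H$.

(b) Equations~\eqref{eq:basic} and~\eqref{eq:dots} give $\beta\leq(p^4+1)Q\alpha$.
Hence $W\alpha\leq H\leq Q^2W\alpha$.
Now $W\alpha=r^{\theta p}M^{-\eps p-1}|\dot M|$, where $M$ is nondecreasing in $r$ and $|\dot M(r)|\leq(r/r')^L|\dot M(r')|$.
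The claim follows.

(c) With respect to $\log r$, the derivatives of $\log M$, $\log U$, $\log|\dot M|$, and $\log|\dot U|$ lie in $[0,L]$, $[0,m]$, $[-1,L]$, and $[-1,m]$, respectively.
So the derivative of $\log H$ has absolute value at most $p+\eps pL+m+1\leq pL/2$.

(d) For $t\geq\tau$ we have $(1+t/\tau)^{-m}\leq2^{L-m}(1+t/p^2)^{-L}$.
Thus $U-Z_0\leq(2^{L-m}+1/Q)M\leq2M/Q$.
At a bad scale this implies $Z\leq U\leq32M/(\eta Q)$.

Put $t=u_c/r$.
The term of $c$ in $M(r/p^5)$ is $(1+p^3t)^{-L}$.
If $t\leq\tau/m$, this is at most $e$ times the term of $c$ in $Z(r)$.
If $t>\tau/m$, then $1+p^3t\geq p(1+t/p^2)$, so it is at most $p^{-L}$ times the term of $c$ in $M(r)$.
Therefore
\[
 M(r/p^5)\leq eZ(r)+p^{-L}M(r)\leq p^{-L/3}M(r).
\]
By (b), $H(r)/H(r/p^5)\leq Q^2p^{5(\theta p+L)-(16/3)p\log L}\leq1/p$.
\end{proof}

\subsection{Monotonicity}

\begin{lemma}\label{lem:derivative}
For every metric $D$, all $x\neq y$, and every $z\neq x$, we have $\int_0^\infty\dot P_r\,dr/r>0$.
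\end{lemma}

\begin{proof}
Write $t^{[p-1]}=\operatorname{sgn}(t)|t|^{p-1}$.
Differentiating~\eqref{eq:energy} gives
\begin{equation}\label{eq:derivative}
 \dot P_r=\lambda\sum_c\Delta_c^{[p-1]}f_c(u)+p\,\Delta_z^{[p-1]}A\,\frac{b'(u_z/r)}r .
\end{equation}
We count the last term as part of the contribution of the node $z$.
Only the at most $2M$ nodes with $u_c<r$ contribute.
Lemma~\ref{lem:sensitivity}(a) therefore has the following consequence.
\begin{itemize}
\item[$(*)$] Any set of nodes satisfying $|\Delta_c|^{p-1}\leq\kappa A^{p-1}$ contributes at most $\kappa Q^2H(r)$ to~\eqref{eq:derivative} in absolute value.
\end{itemize}
Put $r_-=s/(1+2\tau)$, $r_+=s/(1-2\tau)$, and
\[
 I=\int_0^{r_-}H(r)\,\frac{dr}r .
\]
This integral is positive, and it is finite because $H(r)=O(r^{\theta p-1})$ as $r\to0$.
By Lemma~\ref{lem:sensitivity}(c),
\begin{equation}\label{eq:I}
 I\geq\frac{H(s)}2\Big(\frac1{pL}-2\tau\Big)\geq\frac{H(s)}{3pL}.
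\end{equation}
We treat three ranges of scales.

\parheading{Small scales: $r\leq r_-$.}
Here $u_c+v_c\geq(1+2\tau)r$.
A core node has $v_c>r$, and so $\Delta_c=f_c(u)$.
The core therefore contributes $A^p\lambda Z_0$, together with $A^p\dot Z$ if $z$ is in the core.
Since $\dot U\leq\dot Z\leq0$, this contribution is at least
\begin{align*}
 A^p(\lambda Z_0+\dot U)&=A^pU(\lambda-\beta)-A^pU\lambda\Big(1-\frac{Z_0}U\Big)\\
 &\geq\frac H2-\frac{4H}\eta\Big(1-\frac{Z_0}U\Big),
\end{align*}
by~\eqref{eq:basic} and~\eqref{eq:H}.

Any other contributing node has $\tau r\leq u_c<r$, and hence $v_c>2\tau r$.
Both $b(u_c/r)$ and $b(v_c/r)$ are then at most $2^{-h}$, and the latter is zero if $\sigma>2$.
By Lemma~\ref{lem:compare}(a), $|\Delta_c|^{p-1}\leq2^{1-m}Q^6A^{p-1}$.
By $(*)$, these nodes contribute at most $H/100$ in absolute value.

Thus $\dot P_r\geq H/5$ at good scales and $\dot P_r\geq-4H/\eta$ at bad scales.
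By Lemma~\ref{lem:sensitivity}(d) and the substitution $r\mapsto r/p^5$, bad scales account for at most $I/p$ of the integral $I$.
Consequently
\begin{equation}\label{eq:small}
 \int_0^{r_-}\dot P_r\,\frac{dr}r\geq\Big(\frac15-\frac{5L^2}p\Big)I.
\end{equation}

\parheading{Intermediate scales: $r_-<r<r_+$.}
If $\Delta_c<0$, then both $|\Delta_c|$ and $f_c(u)$ are at most $f_c(v)$.
By~\eqref{eq:norm}, Lemma~\ref{lem:compare}(a), and~\eqref{eq:H}, the first term of~\eqref{eq:derivative} is at least
\[
 -\lambda\sum_cf_c(v)^p\geq-4\lambda W\geq-8H/\eta.
\]
The second term is negative only if $0<\Delta_z\leq f_z(u)$.
It is therefore at least
\[
 pA^p\,b(u_z/r)^{p-1}\,b'(u_z/r)/r.
\]
If $z$ is in the core, this equals $A^p\dot Z\geq-A^pU\beta\geq-2H/\eta$.
Otherwise it is at least $-2^{1-m}Q^2H\geq-H$, by Lemma~\ref{lem:sensitivity}(a).
Hence $\dot P_r\geq-11L^2H(r)$.

In this range $H(r)\leq2H(s)$ by Lemma~\ref{lem:sensitivity}(c), and $\log(r_+/r_-)\leq5\tau$.
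With~\eqref{eq:I}, we obtain
\begin{equation}\label{eq:middle}
 \int_{r_-}^{r_+}\dot P_r\,\frac{dr}r\geq-110L^2\tau H(s)\geq-\frac{330}L\,I.
\end{equation}

\parheading{Large scales: $r\geq r_+$.}
We have $(1-\delta/2)^{p-1}\leq e^{-m/5}$.
Applying Lemma~\ref{lem:compare}(b), then $(*)$, then Lemma~\ref{lem:sensitivity}(b) with $r'=s$, we get
\[
 |\dot P_r|\leq e^{-m/5}Q^4\,\sigma^{(1-3\eps/4)(p-1)-\theta p-L}H(s)\leq e^{-m/5}Q^4\,\sigma H(s).
\]
The last step holds because the exponent of $\sigma$ is at least $\eps p/4-L-1\geq1$.
Since $\int_s^\infty\sigma\,dr/r=1$,
\begin{equation}\label{eq:large}
 \int_{r_+}^\infty\dot P_r\,\frac{dr}r\geq-3pL\,Q^4e^{-m/5}\,I.
\end{equation}

The sum of the right sides of \eqref{eq:small}, \eqref{eq:middle}, and \eqref{eq:large} is at least $I/6>0$.
\end{proof}

\begin{lemma}\label{lem:monotone}
\textup{(a)} If $D\leq D'$ are metrics on $\cV$ and $x\neq y$, then $P_D(x,y)\leq P_{D'}(x,y)$.
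The inequality is strict if $D(x,z)<D'(x,z)$ for some $z$.

\textup{(b)} If $\Psi:(\cV_1,D_1)\to(\cV_2,D_2)$ is an injective non-expansive map of metric spaces, then $P_{D_2}(\Psi x,\Psi y)\leq P_{D_1}(x,y)$.
\end{lemma}

\begin{proof}
(a) Each $D_t=(1-t)D+tD'$, $0\leq t\leq1$, is a metric.
For fixed $r$, the function $P_r$ is Lipschitz in $t$.
For almost every $(t,r)$ the chain rule gives
\[
 \frac{\partial P_r}{\partial t}=\sum_{z\neq x}(D'-D)(x,z)\frac{\partial P_r}{\partial u_z}+\sum_{z\neq y}(D'-D)(y,z)\frac{\partial P_r}{\partial v_z}.
\]
By~\eqref{eq:dominate} and the Lipschitz bound preceding it, each partial derivative is $O(r^{\theta p-1}\min\{1,1/r\}^{p-1})$, uniformly in $t$.
This is integrable against $dr/r$, so Fubini's theorem applies.
Lemma~\ref{lem:derivative}, and the same lemma with $x$ and $y$ exchanged, now give both assertions.

(b) Identify $\cV_1$ with its image.
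Let $D^{(T)}$ equal $D_1$ on $\cV_1$, and equal $T$ on all other pairs of distinct nodes of $\cV_2$.
For large $T$ this is a metric that dominates $D_2$.
By (a), $P_{D_2}(x,y)\leq P_{D^{(T)}}(x,y)$.
For each fixed $r$, the new nodes disappear from $M$, $Z$, and $P_r$ as $T\to\infty$.
Dominated convergence, using~\eqref{eq:dominate}, gives $P_{D^{(T)}}(x,y)\to P_{D_1}(x,y)$.
\end{proof}

\subsection{Verifying the Properties}

On two nodes at distance $s$, a change of variables gives $P_D=k_p\,s^{\theta p}$ for a constant $k_p>0$.
By~\eqref{eq:basic}, $P_r\leq4r^{\theta p}$ in this case.
For $r\geq r_+$, Lemma~\ref{lem:compare}(b) improves this to $P_r\leq4s^{\theta p}\sigma^{\eps p/4}$.
Integration gives $k_p\leq8/(\theta p)+16/(\eps p)\leq1$.

Given an arbitrary network $(\cV,d)$, let $D$ be the shortest-path metric for the edge lengths $d^{1/\theta}$, and set
\[
 \phi=(P_D/k_p)^{1/p}.
\]
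This embedding takes values in $L_p$.

\parheading{Self-containedness.}
On two nodes, $\phi=D^\theta=d$.

\parheading{Injective consistency.}
A CoDNI map sends paths to paths without lengthening them, so it is non-expansive for $D$.
Apply Lemma~\ref{lem:monotone}(b).

\parheading{Graph-awareness.}
Keep $d(x,y)$ fixed and replace every other nonzero dissimilarity by some $T>\max d$.
The new metric satisfies $D'\geq D$, and $D'(x,z)=T^{1/\theta}>D(x,z)$ for any third node $z$.
By Lemma~\ref{lem:monotone}(a), $\phi'(x,y)>\phi(x,y)$.

\parheading{Distortion.}
Injective consistency, applied to the inclusion of two nodes, gives $\phi\leq d$.
For the lower bound, retain only the coordinate $c=x$ and the scales $r\leq s=D(x,y)$.
There $\Delta_x=A(u)$, and $A(u)^p\geq W/(4M)\geq r^{\theta p}n^{-\eps p-1}/4$ by~\eqref{eq:basic}.
Hence
\[
 \phi(x,y)\geq(4p)^{-1/p}\,n^{-\eps-1/p}\,D(x,y)^\theta\geq\tfrac12\,n^{-\eps-1/p}\,D(x,y)^\theta.
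\]
If $d$ is a metric, H\"older's inequality along a path with fewer than $n$ edges gives $d(x,y)\leq n^\eps D(x,y)^\theta$.
Finally, $2\eps+1/p\leq33\log L/L$.
This proves Theorem~\ref{thm:possible}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:price}}\label{sec:price}

We prove a statement that also covers the relaxation in the next section.

\begin{property}[Injective $K$-consistency]
For each injective CoDNI map $\Psi:\cV_1\to\cV_2$ and all $x,y\in\cV_1$, we have $\phi_2(\Psi x,\Psi y)\leq K\phi_1(x,y)$.
\end{property}

Fix one feature value.
Let $\mu(n)$ be the infimum of $\phi(x,y)/d(x,y)$ over metric networks with at most $n$ nodes, all having that feature.
The argument substitutes a network for the edges of a graph, as in the diamond construction~\cite{NR03}.
Here the attachment points are chosen after seeing which pair the embedding contracts most.

\begin{lemma}\label{lem:amplify}
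Let $\xi$ be injectively $K$-consistent with values in $\cH$.
Let $G$ be a connected unweighted graph with $E\geq2$ edges whose shortest-path metric $d_G$ satisfies $c_{\cH}(G)\geq c$.
Then $\mu(En)\leq(K/c)\,\mu(n)$ for every $n\geq2$.
\end{lemma}

\begin{proof}
Take a metric network $N$ with at most $n$ nodes and a pair $x\neq y$ in it.
Put $\ell=d(x,y)$ and $q=\phi(x,y)/\ell$.
Replace each edge of $G$ by a separate copy of $N$, identifying $x,y$ with the endpoints of the edge.
Give the union its shortest-path metric.
The resulting network $N'$ has at most $2E+E(n-2)=En$ nodes.

Crossing a copy from one endpoint to the other costs at least $\ell$.
So the metric of $N'$ restricts to $\ell\,d_G$ on the vertices of $G$, and each copy of $N$ is included isometrically.
Consistency gives $\phi'\leq Kq\ell$ on each edge of $G$.
By the triangle inequality in the host, $\phi'\leq Kq\ell\,d_G$ on all pairs of vertices of $G$.
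Since $c_{\cH}(G)\geq c$, some pair satisfies $\phi'\leq(Kq/c)\,\ell\,d_G$.
Take the infimum over $N,x,y$.
\end{proof}

For $K=1$ and $c>1$, iteration gives $\mu(2E^j)\leq c^{-j}\mu(2)$.
The numerator of $\dist_\xi(n)$ is at least $\mu(2)$, so
\begin{equation}\label{eq:iterate}
 \dist_\xi(n)\geq c^{\lfloor\log_E(n/2)\rfloor}\geq\Big(\frac n{2E}\Big)^{\log c/\log E}.
\end{equation}

Suppose that $\cH$ is not universal, and choose a finite metric space $(Y,d)$ with $c_{\cH}(Y)>1$.
For large $T$, the integer-valued metric $\lceil Td\rceil$ has the same property.
Join each pair of points by a path with that many unit edges.
The resulting graph $G$ contains $(Y,\lceil Td\rceil)$ isometrically, so $c_{\cH}(G)>1$.
Now~\eqref{eq:iterate} proves the first assertion.

For the explicit bounds, let $G$ be the four-cycle, as in~\cite{Enf69}.
Any four points of a $\mathrm{CAT}(0)$ space satisfy the quadrilateral inequality: the sum of the squared diagonals is at most the sum of the squared sides.
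This gives $c=\sqrt2$.
For $p\geq2$, the same inequality on the real line and H\"older's inequality bound the sum of the $p$th powers of the diagonals by $2^{p-2}$ times that of the sides.
Integration extends this to $L_p$, giving $c=2^{1/p}$.
Substitute these values and $E=4$ in~\eqref{eq:iterate}.\hfill$\square$

\begin{remark}
Only isometric inclusions were used.
Polynomial distortion is thus already forced by requiring that relabeling or adding nodes never increases an embedded distance.
\end{remark}

\section{Relaxations}

Theorem~\ref{thm:possible} lowers the exponent by enlarging the host.
One can instead remain in Euclidean space and permit bounded violations of consistency.
In this case the dependence of the exponent on the permitted violation can be determined.

\begin{theorem}\label{thm:tradeoff}
There are absolute constants $c,C>0$ with the following properties.
For every $K\geq1$, some injectively $K$-consistent Euclidean embedding has distortion at most $CKn^{C/K}$ for all $n$.
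Every injectively $K$-consistent Euclidean embedding has distortion at least $cKn^{c/K}$ whenever $\log n\geq K$.
\end{theorem}

At $K=\log n$ this recovers the order of Bourgain's bound.

\subsection{The Lower Bound}

By~\cite{LLR95}, there are connected $3$-regular graphs on every even number $k\geq4$ of vertices whose Euclidean distortion is $\Omega(\log k)$.
Choose one with distortion at least $2K$ and with $E\leq e^{O(K)}$ edges.
If $n<E$, then $n^{1/K}$ is bounded, and these graphs alone give $\dist_\xi(n)=\Omega(\log n)=\Omega(K)$.

Otherwise, let $\Lambda$ be the numerator of $\dist_\xi(n)$, and put $j=\lfloor\log_En\rfloor\geq1$.
The chosen graph has at most $E$ vertices, so $\mu(E)\leq\Lambda/(2K)$.
Applying Lemma~\ref{lem:amplify} $j-1$ times gives $\mu(n)\leq\Lambda/(2^jK)$.
Thus $\dist_\xi(n)\geq2^jK\geq(K/2)\,n^{\Omega(1/K)}$.

\subsection{The Upper Bound}

For $K$ below an absolute constant, Proposition~\ref{prop:resistance} suffices.
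For larger $K$ we reweight Bourgain's coordinates~\cite{Bou85}.
First replace $d$ by its shortest-path metric.
This preserves CoDNI maps and leaves metric networks unchanged.

Let $0<\gamma\leq1$.
For each $j\geq1$, let $S_j$ contain each node independently with probability $2^{-j}$.
Put $g_j(x)=d(x,S_j)$, with $g_j=0$ if $S_j$ is empty.
The formula
\[
 \phi(x,y)^2=\sum_{j\geq1}4^{-\gamma j}\,\mathbb E\,(g_j(x)-g_j(y))^2
\]
defines a deterministic Euclidean embedding.

We compare it with a quantity that is exactly consistent.
Let $s=d(x,y)$.
For $j\geq0$, let $t_j$ be the least radius at which the closed balls about $x$ and $y$ both contain at least $2^j$ nodes, with $t_j=\infty$ if there is none.
Put
\[
 r_j=\min\{t_j,s/2\},\qquad\psi(x,y)^2=\sum_{j\geq1}4^{-\gamma j}r_j^2.
\]
An injective CoDNI map increases neither $s$ nor any $t_j$, so $\psi$ is injectively consistent.
Since $r_j\leq s/2$, with equality when $2^j>n$, the distortion of $\psi$ is at most $n^\gamma$.

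\begin{lemma}\label{lem:bourgain}
There is an absolute constant $C_0$ such that $\gamma\psi/7\leq\phi\leq C_0\psi$.
\end{lemma}

\begin{proof}
Suppose that $r_j>r_{j-1}$.
One of the open balls of radius $r_j$, say the one about $x$, has fewer than $2^j$ nodes.
The closed ball of radius $r_{j-1}$ about $y$ has at least $2^{j-1}$ nodes and is disjoint from it.
With probability at least $(1-e^{-1/2})/4>1/11$, the set $S_j$ misses the first ball and meets the second.
In that event $g_j(x)-g_j(y)\geq r_j-r_{j-1}$.
Therefore
\[
 11\phi^2\geq\sum_{j\geq1}4^{-\gamma j}(r_j-r_{j-1})^2.
\]
Since $r_0=0$, the sequence $2^{-\gamma j}r_j$ is the convolution of $2^{-\gamma j}(r_j-r_{j-1})$ with $(2^{-\gamma i})_{i\geq0}$.
The latter has sum at most $2/\gamma$.
Young's inequality gives $\psi\leq2\sqrt{11}\,\phi/\gamma\leq7\phi/\gamma$.

Conversely, $|g_j(x)-g_j(y)|\leq s$ always.
It is at most $t_{j+i}$ whenever $S_j$ meets both balls of that radius.
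Thus, for $i\geq0$, it exceeds $2r_{j+i}$ with probability at most $2e^{-2^i}$, and
\[
 \mathbb E\,(g_j(x)-g_j(y))^2\leq4r_j^2+8\sum_{i\geq0}e^{-2^i}r_{j+i+1}^2 .
\]
Summing over $j$ gives $\phi^2\leq\big(4+8\sum_{i\geq0}4^{i+1}e^{-2^i}\big)\psi^2$.
\end{proof}

For $K\geq7C_0$, take $\gamma=7C_0/K$.
By Lemma~\ref{lem:bourgain}, $\phi$ is injectively $K$-consistent and has distortion at most $Kn^{7C_0/K}$.
This completes the proof of Theorem~\ref{thm:tradeoff}.\hfill$\square$

\begin{remark}
The relaxation also permits low dimension.
By the Johnson--Lindenstrauss lemma~\cite{JL84}, each output can be placed in dimension $O(\log n)$ at the cost of doubling $K$ and the distortion.
An exactly consistent Euclidean embedding of finite distortion needs dimension $n-1$, since it must send an equilateral network with constant features to a regular simplex.
\end{remark}

\section{Related Work}

\parheading{Axiomatic approaches.}
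The axioms studied here are those of Roddenberry, Zhu, and Segarra~\cite{RZS21}, who build on Kleinberg~\cite{Kle02} and on the functorial clustering theory of Carlsson and M\'emoli~\cite{CM13}.
Shiebler~\cite{Shi20} treats manifold learning functorially, and Kuroda et al.~\cite{KDGT26} give a recent possibility theorem for hierarchical clustering.
Segarra et al.~\cite{SCMR20} characterize projections onto $q$-metrics.
The metric $D^\theta$ used to preprocess our input is such a projection.
The closest negative result we know is due to Culbertson, Guralnik, and Stiller~\cite{CGS16}, who rule out functorial projections onto cut metrics and tree metrics.
Their projections must fix every metric already in the target class.
Theorem~\ref{thm:price} has no such hypothesis and gives a quantitative bound.

\parheading{Metric embeddings.}
Summing bump functions over scales with a fractional power of the scale goes back to Assouad~\cite{Ass83}.
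Adapting coordinates to local volume is the idea of measured descent~\cite{KLMN05}, and reweighting Bourgain's coordinates appears in work on scaling distortion~\cite{ABN11}.
Those methods control the distortion of one input, while our amplitude and profile are designed to control the sign of every derivative with respect to the input.
Mendel and Naor~\cite{MN08} proved that a non-universal host has worst-case distortion at least a power of $\log n$.
Theorem~\ref{thm:price} is the counterpart of their dichotomy for consistent embeddings.

\parheading{Online embeddings.}
Newman and Rabinovich~\cite{NR23} use adaptively refined diamond graphs to prove a polynomial lower bound for Euclidean embeddings whose points are placed irrevocably.
Coester and Huang~\cite{CH26} allow embedded distances to decrease as points arrive, and obtain expected distortion $O(\log^2n)$ into random trees.
Their output may depend on the order of arrival.
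A node embedding function depends only on the current network, and this is what permits the substitution in Lemma~\ref{lem:amplify}.

\section{Conclusion}

The relaxed axioms for node embedding are compatible with distortion $n^\gamma$ in a classical normed space for every $\gamma>0$.
They are incompatible with distortion $n^{o(1)}$ in every non-universal host.
We have not determined the exact exponent of an individual host.
For Euclidean space it lies in $[1/4,2/3]$, and for $L_p$ it lies between $1/(2p)$ and $O(\log\log p/\log p)$.
The threshold $p_0$ in our proof is very large, so the resistance embedding and the reweighted Bourgain embedding are the more plausible starting points for practical methods.

\end{document}
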